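\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp well-posedness thresholds for space-fractional diffusion equations\\ with rough coefficients of two variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast solvers for space-fractional diffusion equations (FDEs) of orders $\alpha,\beta\in(1,2)$ are often analysed for coefficients that are only Riemann integrable, bounded and nondegenerate. We ask whether such coefficients determine a solution, in the sense that all their smooth approximations lead to the same limit. We answer this for the Dirichlet problem in the two cases where classical diffusion is always well posed: an interval with time-dependent coefficients, and a square with time-independent ones.

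Let $p$ and $q$ be the skewnesses of the left and right coefficients in the two directions, each restricted to a given interval. The resulting class of one-dimensional problems is well posed if and only if $p=0$. The two-dimensional class is well posed if and only if $p,q$ are fixed constants with $|pq|\tan\frac{\pi\alpha}{2}\tan\frac{\pi\beta}{2}\le1$. For one-sided equations this means $\alpha+\beta\ge3$. In these cases the implicit shifted Gr\"unwald scheme converges for all Riemann integrable coefficients. Every other class contains coefficients, smooth outside a compact null set, for which one sequence of approximate solutions stays close to the initial datum and another decays almost at once. On such a class, no method that uses finitely many point values of the coefficients and is correct for smooth ones can converge for all Riemann integrable ones. This applies in particular to the CN-WSGD scheme.
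\end{abstract}

\noindent\textbf{Keywords:} fractional diffusion equations; rough coefficients; CN-WSGD scheme; nonuniqueness; homogenization

\section{Introduction}

Space-fractional diffusion equations (FDEs) describe transport by long jumps. In their most common form, each second derivative of the diffusion equation is replaced by a left and a right Riemann--Liouville derivative, with coefficients $d_\pm$ in the $x$-direction and $e_\pm$ in the $y$-direction. Two standard discretizations are the implicit shifted Gr\"unwald scheme \cite{MT} and the Crank--Nicolson scheme with weighted and shifted Gr\"unwald differences (CN-WSGD) \cite{TZD}.

Both schemes lead to Toeplitz-like matrices, whose spectral analysis requires very little of the coefficients. Building on \cite{DMS}, Moghaderi, Dehghan, Donatelli and Mazza \cite{MDDM} compute the symbol of the two-dimensional CN-WSGD matrices for Riemann integrable $d_\pm,e_\pm$. For bounded positive coefficients they compare it with a symmetric constant-coefficient symbol, and use the comparison to support a multigrid method. Their comparison produces the complex number
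\begin{equation}\label{eq:intro}
(d_++d_-)\pm\ii\tan\Big(\frac{\pi\alpha}{2}\Big)(d_+-d_-).
\end{equation}
This line of work aims at solvers that are reliable for all bounded positive coefficients. It leaves a prior question open: do the solutions of the linear systems approximate anything?

Existing stability and preconditioning results use structural or smoothness assumptions; see, e.g., \cite{VL,LLNSV,LN}. For conservative FDEs, variable coefficients are known to destroy coercivity \cite{YW}. For equations driven by independent symmetric stable processes, uniqueness is known for continuous coefficients \cite{BC,Ch}. The second order theory suggests a positive answer. Measurable uniformly elliptic coefficients determine the solution in one dimension with time dependence, and in two dimensions without it \cite{Ta,Kr,SV}. The counterexamples of Nadirashvili \cite{Na} and Safonov \cite{Sa} need three variables.

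In this paper we answer the question for fractional equations with coefficients of two variables. The answer is decided by the argument $\varphi$ of \eqref{eq:intro} and by the corresponding angle $\psi$ for the second variable, where a time derivative has $\psi=\pi/2$. We consider classes of bounded nondegenerate coefficients defined by confining these angles to intervals.
\begin{enumerate}
\item[1)] If both angles are fixed and $|\varphi|+|\psi|\le\pi/2$, every coefficient in the class determines a unique solution. The implicit shifted Gr\"unwald scheme converges to it when the coefficient is Riemann integrable (Theorem~\ref{thm:pos}).
\item[2)] Every other class contains Riemann integrable coefficients whose smooth approximations give different limits. Moreover, each method that samples the coefficients at finitely many points, and is correct for smooth ones, fails to converge for one of them (Theorem~\ref{thm:neg}).
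\end{enumerate}
For instance, $u_t=d(x,t)\,\partial^\alpha u/\partial_+x^\alpha$ can be ill posed for every $\alpha\in(1,2)$, with a single coefficient lying between two positive constants. The same example gives nonuniqueness in law for a scalar stochastic equation with any nonsymmetric strictly stable noise of index $\alpha$. We know of no earlier published results of these kinds. Our bad coefficients are discontinuous and may have large contrast. They do not contradict the spectral distribution results of \cite{MDDM}, but show that the hypotheses of those results do not ensure convergence.

The idea of obtaining nonuniqueness by repeated homogenization comes from \cite{Na,Sa}, and we implement it with the perturbed test functions of Evans \cite{Ev}. The positive result adapts the classical two-variable $L^2$ estimate \cite{Ta,Kr}. The new ingredient is a layered medium that reproduces two different constant coefficients. For fixed angles it is built from an oblique wave, which amplifies the ratio of the two coefficients as soon as $|\varphi|+|\psi|>\pi/2$.

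Section~\ref{sec:setting} introduces the problems and states the main results. Section~\ref{sec:layers} analyses layered coefficients, and Section~\ref{sec:multi} assembles them into the counterexamples. Section~\ref{sec:pos} treats the well-posed classes. Examples follow in Section~\ref{sec:ex}, and open problems in Section~\ref{sec:concl}.

\section{Problem setting and main results}\label{sec:setting}

For $\gamma\in(1,2)$ let
\begin{equation}\label{eq:D}
D^\gamma_\pm w(x)=\frac1{\Gamma(-\gamma)}\int_0^\infty\frac{w(x\mp s)-w(x)\pm sw'(x)}{s^{1+\gamma}}\,ds .
\end{equation}
Here $\Gamma(-\gamma)>0$ and the symbols are $(\pm\ii\xi)^\gamma$. On functions extended by zero these are the Riemann--Liouville derivatives. We study
\begin{align}
u_t&=d_+(x,t)D^\alpha_{+}u+d_-(x,t)D^\alpha_{-}u, &&\Omega=(0,1),\tag{P1}\label{P1}\\
u_t&=\sum_\pm\big(d_\pm(x,y)D^\alpha_{x,\pm}u+e_\pm(x,y)D^\beta_{y,\pm}u\big), &&\Omega=(0,1)^2,\tag{P2}\label{P2}
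\end{align}
in $Q=\Omega\times(0,1)$, with $\alpha,\beta\in(1,2)$, $u=0$ outside $\Omega$, and $u(0)=u_0\in C_c^\infty(\Omega)$. In both problems the list $c$ of coefficients is a function on $[0,1]^2$.

\begin{definition}\label{def:class}
Fix nonempty closed intervals $I,I'\subset[-1,1]$, possibly points. The class $\mathcal C$ consists of all measurable nonnegative coefficients such that $d_++d_-$ and $e_++e_-$ lie between two positive constants (the \emph{bounds} of $c$) and
\[
p:=\frac{d_+-d_-}{d_++d_-}\in I,\qquad q:=\frac{e_+-e_-}{e_++e_-}\in I'
\]
everywhere. For \eqref{P1} the conditions on $e_\pm$ are omitted. We call $\mathcal C$ \emph{regular} if $I=\{0\}$ in the case of \eqref{P1}, and if
\begin{equation}\label{eq:crit}
I=\{p\},\qquad I'=\{q\},\qquad |pq|\tan\frac{\pi\alpha}2\tan\frac{\pi\beta}2\le1
\end{equation}
in the case of \eqref{P2}.
\end{definition}

For $\zeta\in\mathbb C$ let $L_\zeta$ be the real operator in $x$ with symbol $-\zeta\xi^\alpha$ for $\xi>0$ and $-\bar\zeta|\xi|^\alpha$ for $\xi<0$. With $\vartheta_\gamma=(2-\gamma)\pi/2$ we have
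\[
d_+D^\alpha_++d_-D^\alpha_-=L_\zeta,\qquad \zeta=d_+\ee^{-\ii\vartheta_\alpha}+d_-\ee^{\ii\vartheta_\alpha}.
\]
The angle $\varphi=\arg\zeta$ satisfies $|\varphi|\le\vartheta_\alpha<\pi/2$ and $\tan\varphi=p\tan\frac{\pi\alpha}2$. In the same way, the $y$-part of \eqref{P2} is an operator $M_\eta$ of order $\beta$, and we put $\psi=\arg\eta$. The inequality in \eqref{eq:crit} says that $|\varphi|+|\psi|\le\pi/2$. We write both problems as $u_t+\mathcal Au=0$.

\subsection{Smooth coefficients and the CN-WSGD scheme}

Let $\|\cdot\|$ be the $L^2$ norm. Let $\mathcal H$ be the space on the whole line or plane with squared norm $\int(1+|\xi_1|^\alpha+|\xi_2|^\beta)|\hat v|^2$, without the last term for \eqref{P1}. Let $V$ be the subspace of functions vanishing outside $\Omega$. By dilation and mollification, $C_c^\infty(\Omega)$ is dense in $V$.

On a uniform grid of size $h$, the CN-WSGD scheme replaces $-D_+^\gamma$ by $h^{-\gamma}$ times the Toeplitz matrix generated by
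\[
f_\gamma(\theta)=-\Big(\frac\gamma2\ee^{-\ii\theta}+\frac{2-\gamma}2\Big)(1-\ee^{\ii\theta})^\gamma,
\]
and $-D_-^\gamma$ by the transpose \cite{TZD,MDDM}. The coefficients are sampled at the nodes. If $A^m$ is the resulting approximation of $\mathcal A$ at time $m\Delta t$, the scheme is
\begin{equation}\label{eq:CN}
\big(1+\tfrac{\Delta t}2A^{m+1}\big)U^{m+1}=\big(1-\tfrac{\Delta t}2A^{m}\big)U^{m}.
\end{equation}
Grid functions are identified with piecewise constant functions.

\begin{pro}\label{pro:smooth}
Let $c\in\mathcal C$ be smooth on $[0,1]^2$.
\begin{enumerate}
\item[(a)] There is a unique weak solution $u[c]\in L^2(0,1;V)\cap H^1(0,1;V')$.
\item[(b)] Let $W$ be smooth and bounded, with bounded derivatives. If $W\ge0$ outside $\Omega$, $W(0)\ge u_0$, and $W_t+\mathcal AW\ge0$ in $Q$, then $u[c]\le W$ in $Q$.
\item[(c)] The solutions of \eqref{eq:CN} converge to $u[c]$ weakly in $L^2(Q)$ as $h,\Delta t\to0$.
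\end{enumerate}
\end{pro}

\begin{proof}
(a) Extend $\zeta,\eta$ to smooth $2\pi$-periodic functions with positive real parts. If a multiplier $m$ satisfies $|m'(\xi_1)|\le C|\xi_1|^{\alpha-1}$, then, since $\alpha-1\le\alpha/2$,
\[
|m(\xi_1+l)-m(\xi_1)|\le C(1+|l|)^2(1+|\xi_1|)^{\alpha/2}.
\]
Expanding a smooth periodic $g$ in a Fourier series gives $\|[g,m(D)]v\|\le C\|v\|_{\mathcal H}$. It also shows that multiplication by $g$ is bounded for the weight $1+|\xi_1|^\alpha$. Write $L_\zeta=g^2L_1+(\Im\zeta)L_{\ii}$ with $g=\sqrt{\Re\zeta}$. Since $L_{\ii}$ is skew-adjoint, $\langle -L_\zeta v,v\rangle$ differs from $\langle -L_1(gv),gv\rangle$ by commutator terms, bounded by $C\|v\|_{\mathcal H}\|v\|$. The variable $y$ is treated likewise. Hence, for some $\mu_0>0$,
\begin{equation}\label{eq:gard}
\langle\mathcal Av,v\rangle\ge\mu_0\|v\|_{\mathcal H}^2-C\|v\|^2,\qquad v\in V,
\end{equation}
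and (a) follows from Lions' theorem \cite{LM}.

(b) Multiply $W$ by a spatial cutoff with values in $[0,1]$, equal to $1$ near $\bar\Omega$. By \eqref{eq:D} this preserves the hypotheses, so we may assume that $W(t)\in\mathcal H$. If $f,g\in\mathcal H$ are nonnegative and $fg=0$, then
$\langle D_\pm f,g\rangle=\lim_{s\downarrow0}s^{-1}\langle \ee^{sD_\pm}f,g\rangle\ge0$,
because $\ee^{sD_\pm}$ is convolution with a stable law. For $v=u[c]-W$ we have $v^+\in L^2(0,1;V)$, and therefore $\langle\mathcal Av,v^+\rangle\ge\langle\mathcal Av^+,v^+\rangle$. Testing with $v^+$ and using \eqref{eq:gard} gives $\frac d{dt}\|v^+\|^2\le C\|v^+\|^2$. Thus $v^+=0$.

(c) On $(0,\pi)$ the function $\Re f_\gamma(\theta)/(2\sin\frac\theta2)^\gamma$ has derivative
$-\frac{\gamma(2-\gamma)}2\sin\frac\theta2\sin\frac{(\gamma-1)(\pi-\theta)}2$, and its value at $\pi$ is $\gamma-1$. So $\Re f_\gamma\ge(\gamma-1)|2\sin\frac\theta2|^\gamma$. Also $|f_\gamma'(\theta)|\le C|\theta|^{\gamma-1}$. The proof of \eqref{eq:gard} therefore applies to $A^m$, uniformly in $h$ and $m$, with the lattice Fourier transform in the definition of the norm. In particular \eqref{eq:CN} is solvable for small $\Delta t$.

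Put $Z^m=(1+\frac{\Delta t}2A^m)U^m$. Then $Z^{m+1}=Z^m-\Delta tA^mU^m$ and $U^m=(Z^m+Z^{m+1})/2$, so
\[
\|Z^{m+1}\|^2-\|Z^m\|^2=-2\Delta t\langle A^mU^m,U^m\rangle .
\]
The difference operators converge uniformly on each $C_c^\infty$ function, as their symbols show; in particular $Z^0\to u_0$. Gronwall's inequality bounds $\max_m\|Z^m\|$ and the discrete $L^2(0,1;V)$ norm of $U$. The sequences $U$ and $Z$ have the same weak limit points, and these lie in $L^2(0,1;V)$ by lower semicontinuity on bounded sets of frequencies. Summation by parts against $C_c^\infty(\Omega\times[0,1))$ shows that each limit point is a weak solution. Now use (a).
\end{proof}

\subsection{Main results}

By the \emph{implicit shifted Gr\"unwald scheme} we mean the implicit Euler method, with $f_\gamma$ replaced by $-\ee^{-\ii\theta}(1-\ee^{\ii\theta})^\gamma$. Strong solutions are defined in Section~\ref{sec:pos}.

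\begin{theorem}\label{thm:pos}
Let $\mathcal C$ be regular. Every $c\in\mathcal C$ has a unique strong solution $u[c]$, which is the weak solution when $c$ is smooth. If $c_k\in\mathcal C$ have common bounds and converge to $c$ in measure, then $u[c_k]\to u[c]$ in $L^2(Q)$. If $c$ is Riemann integrable, the implicit shifted Gr\"unwald scheme converges to $u[c]$ in $L^2(Q)$ as $h,\Delta t\to0$.
\end{theorem}

\begin{definition}\label{def:method}
Fix $u_0$. A \emph{consistent sampling method} is a sequence of maps $\mathcal U_n:\mathcal C\to L^2(Q)$ such that, for every smooth $c\in\mathcal C$,
\begin{enumerate}
\item[(i)] $\mathcal U_n(c)\to u[c]$ in $H^{-1}(Q)$;
\item[(ii)] for each $n$ there is a finite set $\Pi$, possibly depending on $c$, such that $\mathcal U_n(c')=\mathcal U_n(c)$ whenever $c'=c$ near $\Pi$.
\end{enumerate}
\end{definition}

Condition (ii) allows adaptive grids and arbitrary quadrature rules. By Proposition~\ref{pro:smooth}(c), CN-WSGD is such a method along any sequence $h,\Delta t\to0$. (If one of its systems is singular, let the output be zero.)

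\begin{theorem}\label{thm:neg}
Suppose that $\mathcal C$ is not regular. Let $\|u_0\|_\infty=1$ and $0<\eps\le1/4$, and let $\mathcal U_n$ be a consistent sampling method. Then there are a compact null set $S$, a Riemann integrable $c\in\mathcal C$, and smooth $c_k\in\mathcal C$ with common bounds, such that:
\begin{enumerate}
\item[(a)] on each compact set disjoint from $S$ we have $c_k=c$ for all large $k$, so $c$ is smooth outside $S$;
\item[(b)] almost everywhere in $Q$,
\[
|u[c_k]-u_0|\le\eps\quad(k\text{ even}),\qquad |u[c_k]|\le4\ee^{-t/\eps}\quad(k\text{ odd});
\]
\item[(c)] $\mathcal U_{n_k}(c)-u[c_k]\to0$ in $H^{-1}(Q)$ for some $n_k\to\infty$.
\end{enumerate}
In particular, neither $u[c_k]$ nor $\mathcal U_n(c)$ converges, even in $H^{-1}(Q)$.
\end{theorem}

\section{Analysis of layered coefficients}\label{sec:layers}

In this section and the next, $\mathcal C$ is not regular. We treat the two problems together. In \eqref{P1} we write $y$ for $t$ and put $B=-\partial_y$, which is $M_\eta$ with $\beta=1$ and $\eta=\ii$. In \eqref{P2} we interchange $x$ and $y$, if necessary, so that $I$ has interior whenever $I'$ has. We then take $e_\pm$ \emph{constant} and put $B=M_\eta$. In both problems one of the following holds:
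\begin{enumerate}
\item[(A)] $I$ is a point and $\Theta:=|\varphi|+|\psi|\in(\pi/2,\pi)$;
\item[(B)] $I$ has interior.
\end{enumerate}
The only unknown coefficient is now $\zeta$. We construct it as a function of $z=(x,y)\in\T^2$, where $\T=\mathbb R/2\pi\mathbb Z$. The letter $K$ denotes a compact convex set of nonzero values of $\zeta$ with skewness in $I$. The mean over $\T$ is denoted by $\langle\cdot\rangle$.

A \emph{direction} is one of the following families of operators on functions of $\theta\in\T$:
\[
\mathcal L_\zeta=L_\zeta\ \ (\text{direction }x),\qquad
\mathcal L_\zeta=B\ \ (\text{direction }y),\qquad
\mathcal L_\zeta=L_\zeta+sB^\pm\ \ (\text{oblique}).
\]
Here $s>0$, $B^+=M_\eta$ and $B^-=M_{\bar\eta}$.

\begin{lem}\label{lem:scale}
For each direction there are $\nu_n\in\mathbb Z^2$ and $\epsilon_n\to0$ such that, for all $\rho\in C^\infty(\T^2)$ and $\chi\in C^\infty(\T)$,
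\[
(L_\zeta+B)\big[\epsilon_n\rho(z)\chi(\nu_n\cdot z)\big]-\rho(z)(\mathcal L_\zeta\chi)(\nu_n\cdot z)\longrightarrow0
\]
uniformly in $z\in\T^2$ and $\zeta\in K$.
\end{lem}

\begin{proof}
In the three cases take $\nu_n=(n,0)$, $(0,n)$ and $(n,\pm\lfloor(sn^\alpha)^{1/\beta}\rfloor)$, with $\epsilon_n=n^{-\alpha}$, $n^{-\beta}$ and $n^{-\alpha}$. For $l\in\mathbb Z^2$ and $j\in\mathbb Z$, the symbol of $\epsilon_n(L_\zeta+B)$ at $l+j\nu_n$ tends to the symbol of $\mathcal L_\zeta$ at $j$. It is bounded by $C(1+|l|+|j|)^2$. Sum the Fourier series of $\rho$ and $\chi$.
\end{proof}

\begin{lem}\label{lem:bump}
For a finite $J\subset\T$ and $\delta>0$ there is $\Lambda\in C^\infty(\T)$ such that, for all $\zeta\in K$,
\[
|\Lambda|\le\delta,\quad L_\zeta\Lambda\le\delta,\quad B^\pm\Lambda\le\delta\quad\text{on }\T,\qquad L_\zeta\Lambda\le-1/\delta\quad\text{on }J.
\]
\end{lem}

\begin{proof}
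For $0<\tau\le1$ let $\Lambda_\tau(\theta)=-(\tau^2+\sin^2\frac\theta2)^{1/2}$. Then $|\Lambda_\tau|\le2$, $|\Lambda_\tau'|\le\frac12$ and $\Lambda_\tau''\le\frac14$. By \eqref{eq:D}, $L_\zeta\Lambda_\tau$ and $B^\pm\Lambda_\tau$ are bounded above independently of $\tau$. Since $\Lambda_\tau'(0)=0$ and $\alpha>1$, monotone convergence gives $D_\pm^\alpha\Lambda_\tau(0)\to-\infty$ as $\tau\to0$. Take a fixed small multiple of $\sum_{\theta_0\in J}\Lambda_\tau(\theta-\theta_0)$, and then take $\tau$ small.
\end{proof}

We shall follow two coefficients at once. A \emph{pair} is an element $\mathbf a=(a^0,a^1)$ of $K\times K$, and $\mathcal D$ denotes the diagonal of $K\times K$. A \emph{profile} is a map $\theta\mapsto(\zeta^0(\theta),\zeta^1(\theta))\in K\times K$ that is constant on each arc of $\T\setminus J$, with $J$ finite. For $\sigma=0,1$ it defines the compact set
\[
\mathcal G^\sigma=\{(\theta,\zeta^\sigma(\theta)):\theta\notin J\}\cup(J\times K).
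\]
Thus every value in $K$ is allowed at an interface.

\begin{definition}\label{def:split}
A pair $\mathbf a$ \emph{splits into} $\mathcal P\subset K\times K$ if there is a direction and, for every $\delta>0$, a profile with values in $\mathcal P$, with the following property. For $\sigma=0,1$ and each real affine function $\ell$ on $\mathbb C$ with $|\nabla\ell|\le1$ and $\ell(a^\sigma)\le-\delta$, there is $\chi\in C^\infty(\T)$ with
\begin{equation}\label{eq:cell}
\ell(\zeta)+\mathcal L_\zeta\chi(\theta)<0\qquad\text{for all }(\theta,\zeta)\in\mathcal G^\sigma .
\end{equation}
\end{definition}

This is a one-sided way of saying that the layers $\zeta^\sigma(\theta)$ homogenize to $a^\sigma$.

For a step function $\zeta:\T\to K$, let $F$ be holomorphic in the unit disc, with positive real part and with boundary argument $\arg\zeta(\theta)$ almost everywhere. Its argument is the Poisson integral of $\arg\zeta$, so $F$ exists and is unique up to a positive factor. It lies in the Hardy space $H^1$, since $|F|\le\Re F/\cos\vartheta_\alpha$. Define
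\begin{equation}\label{eq:eff}
[\zeta]=\frac{F(0)}{\langle|F|/|\zeta|\rangle}.
\end{equation}
If $\arg\zeta$ is constant, this is the harmonic mean.

\begin{lem}\label{lem:axis}
Let $(\zeta^0,\zeta^1)$ be a profile with values in $\mathcal P$. With this profile for every $\delta$, the pair $(\langle\zeta^0\rangle,\langle\zeta^1\rangle)$ splits into $\mathcal P$ in direction $y$, and $([\zeta^0],[\zeta^1])$ splits into $\mathcal P$ in direction $x$.
\end{lem}

\begin{proof}
Suppose $\ell(\langle\zeta^\sigma\rangle)<0$. The step function $\theta\mapsto\max\{\ell(\zeta):(\theta,\zeta)\in\mathcal G^\sigma\}$ has negative mean, so it lies strictly below a smooth function $f$ of mean zero. The solution of $B\chi=-f$ satisfies \eqref{eq:cell}.

Now suppose that $\ell([\zeta^\sigma])<0$ and that no $\chi$ satisfies \eqref{eq:cell} in direction $x$. Then the affine space $\{\ell(\zeta)+L_\zeta\chi(\theta)\}\subset C(\mathcal G^\sigma)$ misses the open cone of negative functions. The Hahn--Banach theorem gives a probability measure $\mu$ on $\mathcal G^\sigma$ with $\int\ell\,d\mu\ge0$ and $\int L_\zeta\chi\,d\mu=0$ for all $\chi$. In particular,
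\[
\int\zeta\,\ee^{\ii j\theta}\,d\mu=0,\qquad j\ge1.
\]
By the theorem of F. and M. Riesz \cite{Du}, a measure on $\T$ whose negative Fourier coefficients vanish has a density in $H^1$. So the $\theta$-marginal of $\zeta\mu$ is $G\,d\theta/2\pi$ with $G\in H^1$. Since $\Re\zeta$ is bounded below by a positive constant on $K$, the marginal of $\mu$ also has a density $m$. Hence $J$ has no mass and $G=\zeta^\sigma m$. The function $G$ has positive real part in the disc, and as a nonzero element of $H^1$ it is nonzero almost everywhere on $\T$. It is therefore a positive multiple of $F$. Since $\langle m\rangle=1$, we get $\int\zeta\,d\mu=G(0)=[\zeta^\sigma]$. Thus $\int\ell\,d\mu=\ell([\zeta^\sigma])<0$, a contradiction.
\end{proof}

\begin{definition}\label{def:cycle}
A pair $\mathbf a$ is \emph{self-reproducing} in $K$ if there are sets of pairs $\mathcal P_0=\{\mathbf a\},\mathcal P_1,\dots,\mathcal P_m=\{\mathbf a\}$ such that each element of $\mathcal P_i$ splits into $\mathcal P_{i+1}\cup\mathcal D$. We also require that, for one $i<m$, the set $\mathcal P_i$ is a single pair which splits in direction $y$ with a profile that is diagonal on $(\pi,2\pi)$.
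\end{definition}

\subsection{Constant skewness case}

\begin{pro}\label{pro:A}
In case (A), for every $r\in(0,1)$ there are a set $K$ and a self-reproducing pair with $|a^0|\le r$ and $|a^1|\ge1/r$.
\end{pro}

\begin{proof}
All values of $\zeta$ have argument $\varphi$, and we identify them with their moduli. Put $A=L_{\ee^{\ii\varphi}}$, $a^0=r$ and $a^1=1/r$.

\emph{An oblique wave.} Choose the sign in $B^\pm$ so that $|\pm\psi-\varphi|=\Theta$, and let $s>0$. For a real trigonometric polynomial $g$ of mean zero, let $\chi$ solve $A\chi=g$. Then $sB^\pm\chi=a^\sigma T_\sigma g$, where the real operator $T_\sigma$ multiplies $\ee^{\ii j\theta}$, $j\ge1$, by $\omega_\sigma j^{\beta-\alpha}$, with
\[
|\omega_\sigma|=s|\eta|/a^\sigma,\qquad|\arg\omega_\sigma|=\Theta .
\]
For small $g$, the positive function $v^\sigma=a^\sigma(1-T_\sigma g)/(1+g)$ satisfies the exact identity
\begin{equation}\label{eq:corr}
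v^\sigma(1+A\chi)+sB^\pm\chi=a^\sigma .
\end{equation}
Since $\omega_\sigma$ is not real, $1+T_\sigma$ is invertible on trigonometric polynomials of mean zero. For each $\sigma$ take $g=\tau g_1+\tau^2g_2$, where
\[
(1+T_\sigma)g_1=\cos\theta,\qquad (1+T_\sigma)g_2=N-\langle N\rangle,\qquad N=\tfrac12\big(g_1^2-(T_\sigma g_1)^2\big).
\]
We have $g_1=\Re\big(\ee^{\ii\theta}/(1+\omega_\sigma)\big)$, so $\langle N\rangle=(1-|\omega_\sigma|^2)/(4|1+\omega_\sigma|^2)$. Expanding the logarithm gives, uniformly in $\theta$,
\begin{equation}\label{eq:exp}
\log\frac{v^\sigma(\theta)}{a^\sigma}=-\tau\cos\theta+\frac{\tau^2}4P(|\omega_\sigma|)+O(\tau^3),\qquad
P(\lambda)=\frac{1-\lambda^2}{1+2\lambda\cos\Theta+\lambda^2}.
\end{equation}
Now $P'(0)=-2\cos\Theta>0$; this is where $\Theta>\pi/2$ is used. As $|\omega_1|<|\omega_0|$, we can fix $s$ so small that $P(|\omega_1|)<P(|\omega_0|)$. For small $\tau>0$, \eqref{eq:exp} then yields
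\begin{equation}\label{eq:gain}
1<\frac{v^1(\theta)}{v^0(\theta)}<\frac{a^1}{a^0}\qquad\text{for all }\theta .
\end{equation}

Let $\mathcal P_1=\{(v^0(\theta),v^1(\theta)):\theta\in\T\}$. We claim that $\mathbf a$ splits into $\mathcal P_1$, for any $K$ containing these values. Write $\ell(\zeta)=\ell(a^\sigma)+\ell'(\zeta-a^\sigma)$ with $|\ell'|\le1$. By \eqref{eq:corr},
\[
\ell(\zeta)+\mathcal L_\zeta(\ell'\chi)(\theta)=\ell(a^\sigma)+\ell'\,\big(\zeta-v^\sigma(\theta)\big)\big(1+g(\theta)\big).
\]
Given $\delta$, sample $(v^0,v^1)$ on a partition so fine that the right side is at most $-\delta/2$ along the resulting profile. Adding to $\ell'\chi$ a function from Lemma~\ref{lem:bump} gives \eqref{eq:cell} at the interfaces as well.

\emph{Closing the cycle.} Put $b^\sigma=a^\sigma/2+\tau'$. By \eqref{eq:gain}, for small $\tau'>0$ we have $b^1/b^0>\max_\theta v^1/v^0$. For $(v^0,v^1)\in\mathcal P_1$ set
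\[
\lambda=\frac{1/v^0-1/v^1}{1/b^0-1/b^1}.
\]
This is uniformly close to $1/2$ when $\tau,\tau'$ are small. The number $1/v^\sigma-\lambda/b^\sigma$ does not depend on $\sigma$. It is positive, because
\[
\frac\lambda{b^0}=\frac1{v^0}\cdot\frac{1-v^0/v^1}{1-b^0/b^1}<\frac1{v^0}.
\]
Write it as $(1-\lambda)/f$. Then $v^\sigma$ is the harmonic mean of $b^\sigma$ and $f$ with weights $\lambda$ and $1-\lambda$. By Lemma~\ref{lem:axis}, each element of $\mathcal P_1$ splits into $\{\mathbf b\}\cup\mathcal D$ in direction $x$. Finally, $\mathbf b$ splits into $\{\mathbf a\}\cup\mathcal D$ in direction $y$, with the profile $\mathbf a$ on $(0,\pi)$ and $(2\tau',2\tau')$ on $(\pi,2\pi)$. The value $f$ is continuous on the compact set $\mathcal P_1$, so one compact interval $K\subset(0,\infty)$ contains all values used.
\end{proof}

\subsection{Nonconstant skewness case}

When the skewness may vary, the function $F$ in \eqref{eq:eff} has power singularities at the interfaces. They allow the same outer layers to act very differently on the two members of a pair.

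\begin{pro}\label{pro:B}
The conclusion of Proposition~\ref{pro:A} also holds in case (B).
\end{pro}

\begin{proof}
The allowed arguments include an interval $[\varphi_-,\varphi_-+\varphi_*]$ with $0<\varphi_*<\pi/2$. Both $\langle\zeta\rangle$ and $[\zeta]$ commute with rotations of $\zeta$, so we omit a common factor $\ee^{\ii\varphi_-}$. Take $\lambda>0$ and $0<\varphi_1<\varphi_0=\varphi_*/2$, and define
\[
a^\sigma=\lambda\frac{\sin(\varphi_*-\varphi_\sigma/2)}{\sin(\varphi_\sigma/2)}\,\ee^{\ii\varphi_\sigma},\qquad
b^\sigma=2\lambda\frac{\sin(\varphi_*-\varphi_\sigma)}{\sin(\varphi_\sigma/2)}\,\ee^{\ii\varphi_\sigma/2}.
\]
Choosing first $\lambda$ and then $\varphi_1$ small gives $|a^0|\le r$ and $|a^1|\ge1/r$. The sine rule gives $a^\sigma=\frac12b^\sigma+\lambda\ee^{\ii\varphi_*}$. So $\mathbf a$ splits into $\{\mathbf b\}\cup\mathcal D$ in direction $y$, with $\mathbf b$ on $(0,\pi)$ and the common value $2\lambda\ee^{\ii\varphi_*}$ on $(\pi,2\pi)$.

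Next let $\zeta^\sigma=a^\sigma$ on $(0,\pi)$ and $\zeta^\sigma=1/g$ on $(\pi,2\pi)$, where the positive step function $g$ is the same for both $\sigma$. The function $F$ in \eqref{eq:eff} is
\[
F_\sigma(w)=\ee^{\ii\varphi_\sigma/2}\Big(\frac{1+w}{1-w}\Big)^{\varphi_\sigma/\pi},\qquad
|F_\sigma(\ee^{\ii\theta})|=\Big|\cot\frac\theta2\Big|^{\varphi_\sigma/\pi}.
\]
The two half circles contribute the same amount $m_\sigma$ to $\langle|F_\sigma|\rangle$. From $m_\sigma(\ee^{\ii\varphi_\sigma}+1)=F_\sigma(0)$ we get $m_\sigma=1/(2\cos\frac{\varphi_\sigma}2)$. Thus $[\zeta^\sigma]=b^\sigma$ if and only if
\begin{equation}\label{eq:mom}
\frac1{2\pi}\int_\pi^{2\pi}|F_\sigma|\,g\,d\theta=\frac1{|b^\sigma|}-\frac1{2|a^\sigma|\cos(\varphi_\sigma/2)} .
\end{equation}
The right side is positive, since $\sin(\varphi_*-\varphi_\sigma)<\sin(\varphi_*-\frac{\varphi_\sigma}2)\cos\frac{\varphi_\sigma}2$. The ratio $|F_0|/|F_1|$ tends to $0$ at $\pi$ and to $\infty$ at $2\pi$. Hence the ratio of the two left sides of \eqref{eq:mom} takes arbitrarily small and arbitrarily large values on the convex set of positive step functions. It therefore takes every positive value. After scaling $g$, both equations hold. By Lemma~\ref{lem:axis}, $\mathbf b$ splits into $\{\mathbf a\}\cup\mathcal D$. Let $K$ be the convex hull of the finitely many values used.
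\end{proof}

\section{Multilevel construction}\label{sec:multi}

We now repeat the splittings on finer and finer scales. Layers carrying a diagonal pair are kept for good, and the other layers are refined again. The solutions are controlled by barriers, which we update at each step.

\subsection{One refinement step}

Fix finitely many continuous functions $\Phi_j(z,\zeta)$ on $\T^2\times\mathbb C$, real and affine in $\zeta$, with labels $\sigma_j\in\{0,1\}$. Given $w_j\in C^\infty(\T^2)$, put
\[
R_j(z,\zeta)=\Phi_j(z,\zeta)+(L_\zeta+B)w_j(z).
\]
A point $z$ is \emph{free} if $R_j(z,\zeta)<0$ for all $j$ and all $\zeta\in K$. The free points form an open set.

\begin{definition}
A \emph{configuration} consists of functions $w_j$, a smooth map $c:\T^2\to K$, and finitely many disjoint open sets $E_i$, called \emph{holes}, each carrying a pair $\mathbf a_i$, such that for all $i,j$:
\begin{enumerate}
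\item[(C1)] $R_j(z,c(z))<0$ outside the holes;
\item[(C2)] $R_j(z,a_i^{\sigma_j})<0$ on $E_i$;
\item[(C3)] every point of $\partial E_i$ is free.
\end{enumerate}
\end{definition}

By (C3), the inequality (C2) holds on $\bar E_i$. All three conditions are thus strict inequalities on compact sets, and they survive a small uniform increase of the $R_j$. The points of $E_i$ that are not free form a compact set $N_i$. Holes carrying the same pair may be merged.

\begin{lem}\label{lem:step}
Each of the following operations turns a configuration into a configuration, with an arbitrarily small uniform change of the $w_j$.
\begin{enumerate}
\item[(a)] \emph{Filling.} Given $\sigma$, change $c$ on a compact subset of the holes so that $R_j(z,c(z))<0$ on all of $\T^2$ whenever $\sigma_j=\sigma$.
\item[(b)] \emph{Puncturing.} Remove a given finite set $\Pi$ from the holes, without changing $c$.
\item[(c)] \emph{Splitting.} If $\mathbf a_i$ splits into $\mathcal P\cup\mathcal D$, replace $E_i$ by finitely many holes that carry pairs from $\mathcal P$ and have closures in $E_i$. Here $c$ changes only on a compact subset of $E_i$.
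\end{enumerate}
If the splitting in (c) is in direction $y$ and is diagonal on $(\pi,2\pi)$, we can also reduce the measure of the projection of $E_i$ on the $y$-axis by a factor $2/3$.
\end{lem}

\begin{proof}
(a) Choose $\rho_i\in C_c^\infty(E_i)$ with $0\le\rho_i\le1$ and $\rho_i=1$ on $N_i$. Replace $c$ by $c+\sum_i\rho_i(a_i^\sigma-c)$.

(b) Let $J$ be the set of $x$-coordinates of $\Pi$, and add to each $w_j$ the function $\Lambda(x)$ of Lemma~\ref{lem:bump}. For small $\delta$ this preserves (C1)--(C3) and makes the points of $\Pi$ free.

(c) Choose an open set $O\supset N_i$ with $\bar O\subset E_i$. For $z\in N_i$, the affine functions $R_j(z,\cdot)$ have bounded gradients and are uniformly negative at $a_i^{\sigma_j}$. After scaling, Definition~\ref{def:split} gives one profile that serves for all of them. So for each $j$ and $z\in N_i$ there is $\chi$ with $R_j(z,\zeta)+\mathcal L_\zeta\chi(\theta)<0$ on $\mathcal G^{\sigma_j}$. By compactness, the same $\chi$ works in a neighbourhood of $z$ contained in $O$.

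Cover $N_i$ by finitely many such neighbourhoods, with functions $\chi_{jl}$. Take smooth $\rho_{jl}\ge0$ supported in them, with $\sum_l\rho_{jl}\le1$ everywhere and equality on $N_i$. Put
\[
H_j(z,\theta,\zeta)=R_j(z,\zeta)+\sum_l\rho_{jl}(z)\mathcal L_\zeta\chi_{jl}(\theta)
=\sum_l\rho_{jl}\,(R_j+\mathcal L_\zeta\chi_{jl})+\Big(1-\sum_l\rho_{jl}\Big)R_j .
\]
On $\bar E_i$ the last weight vanishes unless $z$ is free. Hence $H_j<0$ on $\bar E_i\times\mathcal G^{\sigma_j}$. By compactness there is $\tau>0$ such that $H_j<0$ for all $z\in\bar E_i$ and $\zeta\in K$ whenever $\operatorname{dist}(\theta,J)\le\tau$. Outside $O$ we have $H_j=R_j$.

Choose a smooth $\tilde\zeta:\T\to K$ that equals $\zeta^0(\theta)$ when $\operatorname{dist}(\theta,J)\ge\tau$. Choose $\rho\in C_c^\infty(E_i)$ with $0\le\rho\le1$ and $\rho=1$ on $O$. With $\nu_n,\epsilon_n$ from Lemma~\ref{lem:scale}, set
\[
c'=(1-\rho)c+\rho\,\tilde\zeta(\nu_n\cdot z),\qquad
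w_j'=w_j+\epsilon_n\sum_l\rho_{jl}(z)\chi_{jl}(\nu_n\cdot z).
\]
For each arc of $\T\setminus J$ on which the profile is not diagonal, create the hole
\[
\{z\in O:\ \nu_n\cdot z\text{ lies in the arc and }\operatorname{dist}(\nu_n\cdot z,J)>\tau\},
\]
carrying the pair of that arc.

By Lemma~\ref{lem:scale}, the new residuals equal $H_j(z,\nu_n\cdot z,\zeta)+o(1)$ uniformly. The inequalities above hold on compact sets independent of $n$, so they persist for large $n$. Consequently, the points of $\bar E_i\setminus O$ are free, and so are the points of $\bar E_i$ with $\operatorname{dist}(\nu_n\cdot z,J)\le\tau$. This gives (C3). Condition (C2) follows from $H_j<0$ on $\bar E_i\times\mathcal G^{\sigma_j}$. At the remaining points of $O$ we have $c'=\zeta^0(\nu_n\cdot z)=\zeta^1(\nu_n\cdot z)$, which gives (C1). Outside $E_i$ the residuals change by $o(1)$.

In the situation of the last assertion, the new holes project into the part of the old projection where $ny\in(0,\pi)$ modulo $2\pi$. The measure of that part tends to half the measure of the old projection.
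\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

\emph{The barriers.} Regard $u_0$ as a function of $z$, independent of $y$ in \eqref{P1}. Let $\rho_0$ be a cutoff with values in $[0,1]$, equal to $1$ on $[0,1]^2$ and supported in $(-1,2)^2$. Define, with label $0$ and extended periodically,
\[
\Phi_\pm(z,\zeta)=\pm\rho_0(z)(L_\zeta+B)u_0(z)-\eps/2 .
\]
In \eqref{P2} choose $|\eta|$ so small that $|Bu_0|\le\eps/4$; in \eqref{P1} we have $Bu_0=0$. By Propositions~\ref{pro:A} and~\ref{pro:B} there is a self-reproducing pair with $\Phi_\pm(\cdot,a^0)<0$, $|a^0|<\eps/2$ and $|a^1|\ge10/\eps$. With label $1$, define
\[
\Phi_1(z,\zeta)=L_\zeta\Psi_0(x)-L_{a^1}\Psi_0(x)-1,\qquad \Psi_0(x)=\tfrac52+\cos\big(x-\tfrac12-\arg a^1\big).
\]
Note that $L_{a^1}\Psi_0=-|a^1|\cos(x-\frac12)$ and $B\Psi_0=0$. The single hole $E^0=\T^2$ carrying $\mathbf a$, with all $w_j=0$ and any constant $c$, is a configuration.

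\emph{The iteration.} At stage $k\ge0$ we have a single hole $E^k$ carrying $\mathbf a$. Fill it with $\sigma\equiv k\pmod 2$, and call the resulting smooth coefficient $c_k$. Choose $n_k\ge k$ with
\[
\|\mathcal U_{n_k}(c_k)-u[c_k]\|_{H^{-1}(Q)}\le1/(k+1),
\]
and let $\Pi_k$ be the finite set given by Definition~\ref{def:method}(ii). Puncture at $\Pi_k$. Then run through the splittings of Definition~\ref{def:cycle}, hole by hole, merging holes with equal pairs after each round. This takes finitely many operations and leaves a single hole $E^{k+1}$ carrying $\mathbf a$. We arrange that stage $k$ changes the $w_j$ by at most $2^{-k-3}\eps$, so that $|w_j|\le\eps/4$ at all stages.

By Lemma~\ref{lem:step}, $\overline{E^{k+1}}\subset E^k\setminus\Pi_k$, and $c_{k+1}=c_k$ outside a compact subset of $E^k\setminus\Pi_k$. The projection of $E^k$ on the $y$-axis has measure at most $2\pi(2/3)^k$. Thus $S=\bigcap_k\overline{E^k}$ is compact, and even its projection on the $y$-axis is null. Define $c=c_k$ outside $\overline{E^k}$, and give $c$ a fixed value in $K$ on $S$. Then (a) holds, and $c$ is Riemann integrable by Lebesgue's criterion. Moreover $c=c_k$ near $\Pi_k$. Hence $\mathcal U_{n_k}(c)=\mathcal U_{n_k}(c_k)$, which proves (c).

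\emph{The two limits.} In both problems, $(\partial_t+\mathcal A)w=-(L_{c_k}+B)w$ for a function $w$ of $z$. Take the $w_j$ as they are just after the filling at stage $k$. For even $k$, the functions
\[
W_\pm=\pm u_0+w_\pm+\eps/4+\eps t/2
\]
satisfy the hypotheses of Proposition~\ref{pro:smooth}(b) for the data $\pm u_0$. Therefore $|u[c_k]-u_0|\le\eps$. For odd $k$, the function $\Psi=\Psi_0+w_1$ satisfies
\begin{equation}\label{eq:fast}
1\le\Psi\le4,\qquad (L_{c_k}+B)\Psi<1-|a^1|\cos\big(x-\tfrac12\big)\quad\text{on }\T^2 .
\end{equation}
For $0\le x\le1$ the right side is at most $1-5/\eps\le-4/\eps$. So $W=\ee^{-t/\eps}\Psi$ satisfies the same hypotheses for both $\pm u_0$, and $|u[c_k]|\le4\ee^{-t/\eps}$. This proves (b).

A limit of $u[c_k]$ or of $\mathcal U_n(c)$ in $H^{-1}(Q)$ would obey both bounds in (b). This is impossible near $t=1$, because $\eps+4\ee^{-1/\eps}<1=\|u_0\|_\infty$. \qed

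\section{The regular classes}\label{sec:pos}

Let $\mathcal C$ be regular, and put $d=|\zeta|$ and $e=|\eta|$, with $\kappa^{-1}\le d,e\le\kappa$. Let $X$ be the operator on $L^2(0,1)$ associated with the form $\langle-L_{\ee^{\ii\varphi}}u,v\rangle$ on the one-dimensional space $V$. Its numerical range lies in the sector of half-angle $|\varphi|$. It has a bounded inverse by the fractional Poincar\'e inequality. Define $Y$ in the same way from $M_{\ee^{\ii\psi}}$. On the square, $X$ acts in $x$ and $Y$ in $y$.

A \emph{strong solution} of \eqref{P1} satisfies $u(0)=u_0$ and $u_t+dXu=0$, with $u_t,Xu\in L^2(Q)$. A strong solution of \eqref{P2} satisfies $u(0)=u_0$ and $u_t+dXu+eYu=0$ for $t>0$, with $u_t,Xu,Yu\in L^\infty(0,\infty;L^2(\Omega))$.

Let $X_h,Y_h$ be the shifted Gr\"unwald discretizations of $X,Y$. For $0\le\theta\le\pi$,
\begin{equation}\label{eq:gr}
-\ee^{-\ii\theta}(1-\ee^{\ii\theta})^\gamma=\big(2\sin\tfrac\theta2\big)^\gamma\ee^{\ii(2-\gamma)(\pi-\theta)/2}
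\end{equation}
has argument in $[0,\vartheta_\gamma]$. So the symbols of $X_h$ and $Y_h$, and hence their numerical ranges, lie in the sectors of half-angles $|\varphi|$ and $|\psi|$. Their real parts control the discrete seminorms of $V$.

\begin{lem}\label{lem:apriori}
In \eqref{P2}, every real $v\in D(X)\cap D(Y)$ satisfies
\[
\langle Xv,Yv\rangle\ge0,\qquad\max\{\|Xv\|,\|Yv\|\}\le\kappa^3\|dXv+eYv\| .
\]
The same holds for $X_h,Y_h$ and any grid coefficients in $[\kappa^{-1},\kappa]$.
\end{lem}

\begin{proof}
A bounded operator $R$ with numerical range in the sector of half-angle $|\varphi|$ can be written as $\ee^{\ii|\varphi|}R_++\ee^{-\ii|\varphi|}R_-$ with $R_\pm\ge0$. Indeed, take $R_\pm=\pm\Im(\ee^{\pm\ii|\varphi|}R)/\sin2|\varphi|$, or $R_\pm=R/2$ if $\varphi=0$. Decompose an operator $R'$ of half-angle $|\psi|$ likewise. Since $\cos(|\varphi|\pm|\psi|)\ge0$, we obtain $\Re(R\otimes R')\ge0$.

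This proves the first inequality for the matrices. Applied to $(X^{-1})^*$ and $Y^{-1}$, it proves it for $v=X^{-1}Y^{-1}f$. For general $v$, apply this case to $(1+\delta X)^{-1}v$ and let $\delta\to0$. Finally,
\[
\kappa^{-2}\|Xv\|^2\le\langle dXv+eYv,\,e^{-1}Xv\rangle\le\kappa\|dXv+eYv\|\,\|Xv\|,
\]
and similarly for $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\emph{Uniqueness.} Let $v$ be the difference of two strong solutions. In \eqref{P1} the operator $X$ is self-adjoint, so $\frac d{dt}\|X^{1/2}v\|^2=-2\langle dXv,Xv\rangle\le0$ and $v=0$. In \eqref{P2} the Laplace transform satisfies $(dX+eY)\hat v(\lambda)=-\lambda\hat v(\lambda)$. By Lemma~\ref{lem:apriori}, $\|\hat v(\lambda)\|\le C\lambda\|\hat v(\lambda)\|$. So $\hat v$ vanishes for small $\lambda>0$, and by analyticity for all $\lambda>0$. Thus $v=0$.

\emph{Discrete bounds.} Run the implicit scheme with any grid coefficients $d_h,e_h\in[\kappa^{-1},\kappa]$. In \eqref{P1}, multiplication by $X_hU^m$ gives
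\[
\langle X_hU^m,U^m\rangle+2\kappa^{-1}\Delta t\|X_hU^m\|^2\le\langle X_hU^{m-1},U^{m-1}\rangle .
\]
This bounds $X_hU$, and hence the time difference quotient, in $L^2(Q)$. In \eqref{P2} the matrix $A_h=d_hX_h+e_hY_h$ has nonpositive off-diagonal entries and nonnegative row sums, by the signs of the Gr\"unwald weights \cite{MT}. Hence $\|(1+\Delta tA_h)^{-1}\|_\infty\le1$, and
\[
\|A_hU^m\|_\infty\le\|A_hU^0\|_\infty\le C\qquad\text{for all }m\ge0 .
\]
With Lemma~\ref{lem:apriori}, this bounds $X_hU$, $Y_hU$ and the time difference quotient in $L^\infty(0,\infty;L^2)$. In both problems $U$ is also bounded in the discrete $L^2(0,1;V)$ norm. By the Kolmogorov--Riesz criterion, the family $U$ is precompact in $L^2(Q)$.

\emph{Passage to the limit.} Suppose that $d_h\to d$ and $e_h\to e$ in measure. Along a subsequence, $U$ tends to some $u$, with $u(t)\in V$ for almost every $t$, and $X_hU$ tends weakly to some $g$. Testing with $C_c^\infty$ functions shows that $g=Xu$; the same holds for $Y$. Since $d_h$ converges boundedly in measure, $d_hX_hU$ tends weakly to $dXu$, and likewise for $e$. So $u$ is a strong solution, and by uniqueness the whole family converges.

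Cell averages of $d,e$ converge in measure, which proves existence for measurable coefficients. Nodal values converge almost everywhere when $c$ is Riemann integrable, which proves convergence of the scheme. Strong solutions inherit the discrete bounds, which depend on $c$ only through $\kappa$. The same compactness argument therefore gives $u[c_k]\to u[c]$. For smooth $c$, a strong solution is a weak solution, so the two notions agree.
\end{proof}

\begin{rem}
The matrix part of Lemma~\ref{lem:apriori} also holds for WSGD, because
\[
\arg f_\gamma(\theta)=\vartheta_\gamma+(\gamma-1)\tfrac\theta2-\arctan\big((\gamma-1)\tan\tfrac\theta2\big)\in[0,\vartheta_\gamma],\qquad 0<\theta<\pi .
\]
Under \eqref{eq:crit}, the singular values of $(d_hX_h+e_hY_h)(X_h+Y_h)^{-1}$ thus lie in $[1/(2\kappa^3),2\kappa]$ for both discretizations. So the two-level Toeplitz matrix $X_h+Y_h$ preconditions the spatial matrix with a bounded condition number, without any smoothness of the coefficients.
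\end{rem}

\section{Examples}\label{sec:ex}

\subsection{One-sided equations}

Take $I=I'=\{1\}$. Theorem~\ref{thm:neg} applies to $u_t=d(x,t)D_+^\alpha u$ for every $\alpha\in(1,2)$. By the construction, $d$ is smooth outside a compact null set of times. For
\[
u_t=d(x,y)D^\alpha_{x,+}u+e(x,y)D^\beta_{y,+}u,
\]
condition \eqref{eq:crit} reads $\vartheta_\alpha+\vartheta_\beta\le\pi/2$, that is, $\alpha+\beta\ge3$. If $\alpha+\beta<3$, there is a counterexample with constant $e$.

\subsection{Two-sided equations}

Take $I=I'=[-\delta,\delta]$ with $0<\delta<1$. All four coefficients in \eqref{P2} are then bounded and bounded away from zero. Theorem~\ref{thm:neg} gives, for all $\alpha,\beta\in(1,2)$, time-independent Riemann integrable coefficients of the kind admitted in \cite{MDDM} for which CN-WSGD does not converge along a prescribed sequence of grids. The asymmetry $\delta$ may be arbitrarily small.

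\subsection{Scalar stochastic equations}

For Brownian noise, a scalar equation $d\mathsf X_t=\mathsf s(t,\mathsf X_t)\,d\mathsf W_t$ is unique in law whenever $\mathsf s$ is measurable and lies between two positive constants \cite{SV}. This fails for nonsymmetric stable noise.

\begin{cor}
Let $\mathsf L$ be a nonsymmetric strictly $\alpha$-stable process on $\mathbb R$, $1<\alpha<2$. There is a function $\mathsf s(t,x)$ between two positive constants, smooth outside a compact null set of times, such that
\[
d\mathsf X_t=\mathsf s(t,\mathsf X_{t-})\,d\mathsf L_t,\qquad \mathsf X_0=\tfrac12,\qquad 0\le t\le1,
\]
has two weak solutions with different laws.
\end{cor}

\begin{proof}
After scaling, $\mathsf L$ has generator $L_{\ee^{\ii\varphi}}$ with $\varphi\ne0$. Run the construction for \eqref{P1} with $\eps=1/4$ and one more function of label $0$, namely
$\Phi_2(z,\zeta)=-L_\zeta\cos(x-\frac12)-\eps/2$. It is negative at $a^0$, since $|a^0|<\eps/2$. Put $\mathsf s_k(t,x)=|c_k(x,-t)|^{1/\alpha}$, and define $\mathsf s$ in the same way from $c$. Let $\mathsf X^k$ solve the equation with the smooth coefficient $\mathsf s_k$. Then $(\mathsf X^k_t,-t)$ has generator $L_{c_k}+B$. Dynkin's formula, applied to $w_2-\cos(x-\frac12)$ and to \eqref{eq:fast}, gives
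\[
\mathbb E\int_0^1\cos\big(\mathsf X_t^k-\tfrac12\big)\,dt\ \ \begin{cases}\ge1-\eps,&k\text{ even},\\ \le5/|a^1|\le\eps/2,&k\text{ odd}.\end{cases}
\]
The laws of $\mathsf X^k$ are tight, because the coefficients are uniformly bounded. The integral is a bounded continuous functional on Skorokhod space, so the even and the odd subsequences have different limit laws. Now $\mathsf s_k(t,\cdot)=\mathsf s(t,\cdot)$ outside a set of times whose measure tends to zero, and $\mathsf s(t,\cdot)$ is continuous for almost every $t$. Hence both limits solve the martingale problem for $\mathsf s^\alpha L_{\ee^{\ii\varphi}}$. Every solution of this martingale problem is the law of a weak solution \cite{Ku}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have classified, by the range of their skewnesses, the classes of FDEs \eqref{P1} and \eqref{P2} in which bounded nondegenerate coefficients always determine the solution. The deciding quantity is the argument of the symbol at the origin. When the two angles are fixed and their moduli add up to at most $\pi/2$, a standard scheme converges for every Riemann integrable coefficient. In all other classes, each consistent sampling method fails for some such coefficient, however accurately its linear systems are solved.

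Several questions remain. We have not determined the least contrast, or the greatest smoothness, that a counterexample can have. In the regular classes we proved convergence for the implicit shifted Gr\"unwald scheme, but not for CN-WSGD with rough coefficients. Coefficients of three or more variables are not classified here.

\end{document}
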